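# Sharp Bounds and Unbiased Estimates for Particle Filter-based Policy Gradient in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Partially Observable Markov Decision Process controlled by a deterministic policy that acts on features of the belief state. Coquelin, Deguest and Munos estimate the policy gradient by letting Particle Filters at nearby parameters share their selection indices, and they prove that the resulting belief estimate is consistent. We give a non-asymptotic bound for the closed loop, where the particles determine the actions and hence the later observations. With $N$ particles and horizon $n$, the truncated mean squared error of the beliefs, the return and their derivatives is $O(S^6n\kappa\log(2n)/N)$, uniformly in the finite-difference step. Here $S$ measures the sensitivity of the exact loop, and $\kappa$ the information that the observations carry about one state. No mixing condition or transition density is needed, and the bound is attained up to the logarithm. We then build an exactly unbiased estimate of the beliefs and of the policy gradient, with variance and expected cost polynomial in $n$, $S$ and $\kappa$. It lowers the cost of accuracy $\varepsilon$ from order $\varepsilon^{-3}$ to order $\varepsilon^{-2}$.

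## 1 Introduction

A Partially Observable Markov Decision Process (POMDP) (Kaelbling et al., 1998) involves hidden states $X_t\in X$, observations $Y_t\in Y$, actions $A_t\in A$ and a reward function $r$. Over a horizon $n$, a policy with parameter $\theta$ earns
$$J(\theta)\overset{\rm def}{=}\mathbb E\Big[\sum_{t=1}^n r(X_t)\Big].\tag{1}$$

The **state and observation processes** are available through a simulator,
$$X_1=F_0(U_0),\qquad X_{t+1}=F(X_t,A_t,U_t),\qquad Y_t=G(X_t,V_t),\tag{2}$$
where the $U_t$ and $V_t$ are independent with law $\nu$ on a space $U$. Given $X_t=x$, the observation has a positive bounded density $g(x,\cdot)$ with respect to a reference measure $dy$. The set $A$ is an open convex subset of $\mathbb R^{d_a}$.

The **belief state** $b_t$ is the law of $X_t$ given $Y_{1:t}$. The **policy** plays $A_t=\pi_\theta(b_t(f))$, where $f:X\to[-1,1]^{d_f}$ is a vector of features. We let $\theta$ range over an open interval $\Theta$ and write $\partial$ for the derivative in $\theta$. A vector parameter is treated one component at a time. Every function of the model may depend on $t$.

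In practice $b_t$ is replaced by a **Particle Filter** (PF) (Gordon et al., 1993; Del Moral, 2004). Its selection step is discontinuous in $\theta$, which ruins Finite Difference (FD) estimates of $\partial J$. Coquelin et al. (2008) repair this by the **common-indices** method: the filter at $\theta'$ reuses the indices drawn at $\theta$ and compensates with likelihood ratios. Their main result (Proposition 2) states that the corrected feature $b^N_{t,\theta'}(f)$ converges almost surely to $b_{t,\theta'}(f)$ for each $\theta'$ in some neighborhood of $\theta$.

That result leaves three matters open. First, its proof uses the law of large numbers for given Feynman-Kac potentials, whereas in the algorithm the potentials depend on the particles through the actions. Second, it quantifies neither the neighborhood, nor the effect of the horizon, nor the error of the difference quotient. Third, the estimate is in general biased for finite $N$.

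We address all three, at the price of assuming bounded derivatives. Section 2 rewrites the method as a fixed-point equation driven by an unbiased random measure. Section 3.1 gives the closed-loop error bound and shows that it is sharp. Section 3.2 removes the bias. Section 4 bounds the constants and presents a nonlinear, non-mixing problem in which all of them are polynomial in $n$.

## 2 Particle Filters in closed loop

Let $\omega=(U_{0:n-1},V_{1:n})$ be the noise of the simulated system. The random numbers of the filter are independent of $\omega$.

For an action sequence $a\in A^n$ and a noise path $u\in U^t$, let $x_t(a,u)$ be the state produced by (2). Put $y_t(a)=G(x_t(a,U_{0:t-1}),V_t)$ and
$$\ell_t(a,u)=\sum_{s\le t}\log g(x_s(a,u),y_s(a)),\qquad f_t(a,u)=f(x_t(a,u)),\qquad R(a)=\sum_{t\le n}r(x_t(a,U_{0:t-1})).$$
The functions $\ell_t$ and $f_t$ involve only $a_{1:t-1}$. A function on $U^s$ is also viewed as a function on $U^t$ for $t>s$, and $\nu^t$ denotes $\nu^{\otimes t}$.

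### 2.1 The nominal run

Algorithm 1 is the bootstrap filter controlling the simulated system. We identify each particle with its noise path.

> **Algorithm 1** Nominal run at $\theta$ with $N$ particles
>
> **for** $t=1$ **to** $n$ **do**
> - *Transition:* append an independent draw from $\nu$ to each $u^i_{t-1}$, giving $\tilde u^i_t\in U^t$. Set $g^i_t=g(x_t(\bar a,\tilde u^i_t),y_t(\bar a))$.
> - *Selection:* draw $u_t^{1:N}$ independently from $\tilde u_t^{1:N}$, with probabilities proportional to $g_t^{1:N}$.
> - *Action:* set $\bar a_t=\pi_\theta\big(\frac1N\sum_i f_t(\bar a,u^i_t)\big)$.
>
> **end for**

We summarize the run by the measures
$$\nu^N_t=\frac1N\sum_{i=1}^N W_t(u^i_t)\,\delta_{u^i_t},\qquad W_t(u)=\hat Z_t\,e^{-\ell_t(\bar a,u)},\qquad \hat Z_t=\prod_{s\le t}\frac1N\sum_{i=1}^N g^i_s.\tag{3}$$
Despite the feedback, $\mathbb E[\nu_t^N\mid\omega]=\nu^t$ (see (8) below). This is an adapted form of the classical unbiasedness of unnormalized particle measures (Del Moral, 2004).

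### 2.2 Estimation at another parameter

Let $\mu=(\mu_t)_{t\le n}$ be any family of finite nonzero measures on the spaces $U^t$. Define
$$B^\mu_t(a)=\frac{\mu_t\big(e^{\ell_t(a,\cdot)}f_t(a,\cdot)\big)}{\mu_t\big(e^{\ell_t(a,\cdot)}\big)},\qquad \Psi^\mu(\theta',a)=\big(\pi_{\theta'}(B^\mu_t(a))\big)_{t\le n}.$$
The equation $a=\Psi^\mu(\theta',a)$ has a unique solution $a^\mu(\theta')$, computed forward in time. We collect the belief features and the return in the vector
$$H^\mu(\theta')=(B_1^\mu,\dots,B^\mu_n,R)\big(a^\mu(\theta')\big).\tag{4}$$

For $\mu=(\nu^t)_t$, which we abbreviate to $\nu$, we drop the superscript. By Bayes' rule,
$$H(\theta')=\big(b_{1,\theta'}(f),\dots,b_{n,\theta'}(f),J_\omega(\theta')\big)$$
consists of the exact features and the exact return along $\omega$, and $J=\mathbb E[J_\omega]$.

For $\mu=\nu^N$ we write $H^N=(b^N_{1,\theta'}(f),\dots,b^N_{n,\theta'}(f),J^N_\omega(\theta'))$. Particle $i$ then has weight proportional to $e^{\ell_t(a,u^i_t)-\ell_t(\bar a,u^i_t)}$, the likelihood ratio along its path. Thus $H^N$ is exactly what Algorithm 3 of Coquelin et al. (2008) computes under multinomial selection, and $a^{\nu^N}(\theta)=\bar a$. Evaluating it costs $O(nN)$.

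## 3 Policy gradient estimation

Particle estimates of derivatives have mostly been studied for a fixed observation record. Pathwise estimates appear in (Coquelin et al., 2009; Poyiadjis et al., 2011). Ścibior & Wood (2021) and Tan et al. (2024) obtain them by differentiating off-parameter weights. Under strong mixing and with a known transition density, an $O(N^2)$ method has time-uniform error and bias (Del Moral et al., 2015; Tadić & Doucet, 2018), and backward sampling reduces its cost (Olsson & Westerborn, 2017). Where they apply, those bounds depend better on $n$ than ours. They do not cover feedback.

For the filter itself, Del Moral & Gerber (2026) obtain trajectory bounds for given observations, under conditions that imply forgetting. Tan & Xu (2026) let the actions depend on the particles, assume a Doeblin condition, and compare with the exact filter along the same history. Without mixing, $\chi^2$-divergences govern the asymptotic variance (Chopin, 2004) and the sampling error for a fixed target (Golowich et al., 2026). Such divergences enter our bound too. Our task is different: we must compare two closed-loop histories, and their derivatives. We know of no earlier finite-sample bound for this problem.

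Vectors carry the maximum norm $|\cdot|$ and matrices the induced norm $\|\cdot\|$. For a scalar function $\phi(a,u)$, let
$$[\phi]_j=\sum_{i_1,\dots,i_j}\ \sup_{a,u}|\partial_{i_1}\cdots\partial_{i_j}\phi|,$$
where the indices run over the coordinates of $a$.

**Assumption (A).** The functions $\ell_t$, $R$ and the coordinates of $f_t$ are $C^3$ in $a$ and satisfy $[\phi]_j\le L^j$ for $j=1,2,3$, where $L\ge1$ may depend on $\omega$. Rewards are scaled so that $|R|\le1$. The policy is $C^3$ on $\Theta\times[-1,1]^{d_f}$, with partial derivatives of orders one to three bounded by $\Lambda$.

Below, $C$ and $c$ denote positive constants that depend only on $d_a$, $d_f$ and $\Lambda$.

Two properties of the *exact* loop at $\theta$ control the error. The first is its **sensitivity**
$$S=L\Gamma,\qquad\text{where }\ \Gamma\ge\big\|(\mathrm{Id}-D_a\Psi(\theta,a(\theta)))^{-1}\big\|.$$
Thus $\Gamma\geq1$ bounds the first-order response of the actions to small additive disturbances, along the exact trajectory only. Since $D_a\Psi$ is strictly lower triangular with norm at most $CL$ (Lemma 1), $\Gamma=(1+CL)^n$ is always admissible.

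The second is its **information**. Let $\eta_s$ be the law of $X_s$ given $Y_{1:s-1}$. For $t\ge s$, let $\rho_{s,t}$ be the density with respect to $\eta_s$ of the law of $X_s$ given $Y_{1:t}$. Set
$$K_\omega=\sum_{s\le n}\eta_s\Big(\max_{s\le t\le n}\rho_{s,t}^2\Big),\qquad \kappa=\max_{s\le n}\mathbb E\big[\eta_s(\rho_{s,n}^2)\big].$$
So $\kappa-1$ is the largest conditional $\chi^2$-information between a state $X_s$ and the observations $Y_{s:n}$.

### 3.1 Error of the common-indices method

Write $\|\phi\|_I=\sup_I\max(|\phi|,|\partial\phi|)$. Our first main result is proved in Appendix A.

**Proposition 1 (Closed-loop error).** *Assume (A), and let $I=\Theta\cap[\theta-cS^{-2},\theta+cS^{-2}]$ with $c$ small enough. For all $n,N\ge1$,*
$$\mathbb E\Big[\min\big(S,\|H^N-H\|_I\big)^2\ \Big|\ \omega\Big]\le C\,\frac{S^6K_\omega\log(2n)}{N},\qquad \mathbb E[K_\omega]\le4n\kappa.\tag{5}$$
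*Moreover, for every compact interval $I'\subset\Theta$, $\|H^N-H\|_{I'}\to0$ almost surely as $N\to\infty$.*

The last assertion gives consistency with the feedback taken into account, for derivatives as well as values, and without restriction to a neighborhood.

A difference quotient is an average of derivatives. Hence (5) controls the common-indices FD estimate simultaneously for all steps $h$ with $\theta\pm h\in I$. By Markov's inequality, for $0<\varepsilon\le1$ and any number $\bar S$,
$$\mathbb P\big(S\le\bar S,\ \|H^N-H\|_I\ge\varepsilon\big)\le C\,\frac{\bar S^6n\kappa\log(2n)}{N\varepsilon^2}.$$

The next result, proved in Appendix B, shows that no exponent in (5) can be improved. It also identifies the remaining weakness of the method.

**Proposition 2 (Limits of the method).**

*(i) For all integers $Q\ge1$, $k\ge2$ and $n\ge2k$, there is a model satisfying (A), with $d_a,d_f,\Lambda$ absolute constants, $S=k+2$ and $\kappa=(Q+3)/4$, such that for every $\omega$*
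$$\liminf_{N\to\infty}N\,\mathbb E\Big[\min\big(S,|\partial J^N_\omega(\theta)-\partial J_\omega(\theta)|\big)^2\ \Big|\ \omega\Big]\ge c\,S^6n\kappa .$$

*(ii) There is a model satisfying (A), with $n=2$, in which the average of $M$ independent copies of $\partial J^N_\omega(\theta)$ estimates $\partial J(\theta)$ with mean squared error at least $\frac1{4M}+\frac1{4N^2}$. Root mean squared error $\varepsilon$ therefore requires $MN\ge\varepsilon^{-3}/8$.*

In particular, the variance of order $1/(NM)$ announced by Coquelin et al. (2008) must be read as conditional on the system noise.

### 3.2 Unbiased common-indices method

We remove the bias by drawing the number of particles at random, following McLeish (2011) and Rhee & Glynn (2015). We also use antithetic differences (Blanchet & Glynn, 2015). Szpruch & Tse (2019) apply these to McKean-Vlasov systems, and Jasra et al. (2020) debias filters for fixed data by randomization. Pooling filters through their normalizing constants comes from island models (Vergé et al., 2015).

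Feedback creates a new obstacle: independent runs take different actions and receive different observations. The representation (3) overcomes it. **Whatever actions a run takes, it estimates the same measures $\nu^t$ without bias. Runs can therefore be averaged, and the loop solved again for the average.**

**Assumption (B).** The bounds $L$ and $\Gamma$ are deterministic and known, and $g(x,y)\le e^\beta g(x',y)$ for all $x,x',y$ and a known $\beta$.

Let $T(\mu)$ be any one coordinate of
$$H^\mu(\theta'),\qquad\partial H^\mu(\theta'),\qquad\text{or}\qquad\frac{H^\mu(\theta+h)-H^\mu(\theta-h)}{2h},$$
with $\theta'$ and $\theta\pm h$ in $I$. For large enough constants $C_1,C_2$, depending only on $d_a,d_f,\Lambda$, put
$$\tau=C_1S,\qquad j_0=\lceil C_2\,n(1+\beta+\log L)\rceil,\qquad\Phi(\mu)=\tau\,\sigma\big(T(\mu)/\tau\big).$$
Here $\sigma(z)=z$ on $[-1,1]$, and $\sigma(z)=\operatorname{sgn}(z)(1+\tanh(|z|-1))$ elsewhere.

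Given $\omega$, a *sample of level* $j\le j_0$ is the family $\nu^N$ from one run of Algorithm 1 with $N=2^j$. A sample of level $j>j_0$ is the average of two independent samples of level $j-1$.

> **Algorithm 2** Unbiased common-indices estimate
>
> Draw $\omega$. Independently, draw $j\ge0$ with probability $P_j\propto2^{-j-(j-j_0)_+/2}$. All samples below use this $\omega$ and are independent given $\omega$.
> - **If** $j=0$: draw $\mu$ of level $0$ and set $\xi_0=\Phi(\mu)$.
> - **If** $1\le j\le j_0$: draw $\mu$ of level $j$ and $\mu'$ of level $j-1$, and set $\xi_j=\Phi(\mu)-\Phi(\mu')$.
> - **If** $j>j_0$: draw $\mu,\mu'$ of level $j-1$ and set $\xi_j=\Phi\big(\frac{\mu+\mu'}2\big)-\frac{\Phi(\mu)+\Phi(\mu')}2$.
>
> **Return** $\hat T=\xi_j/P_j$.

Our second main result is proved in Appendix C. Cost counts calls to the functions of the model, and to their first derivatives when $T$ is a derivative.

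**Proposition 3 (Exact unbiasedness).** *Under (A) and (B),*
$$\mathbb E[\hat T\mid\omega]=T(\nu),\qquad\mathbb E[\hat T^2]\le Cj_0S^6n\kappa\log(2n),\qquad\mathbb E[\mathrm{cost}]\le Cnj_0 .$$
*In particular, Algorithm 2 estimates $b_{t,\theta'}(f)$ without bias. For $T(\nu)=\partial J_\omega(\theta)$, it satisfies $\mathbb E[\hat T]=\partial J(\theta)$.*

Averaging independent copies gives the policy gradient with root mean squared error $\varepsilon\le1$ at expected cost
$$C\,n^4(1+\beta+\log L)^2\,S^6\kappa\log(2n)\,\varepsilon^{-2}.$$
This is the order in $\varepsilon$ of plain Monte Carlo with access to the exact belief. Only the *expected* cost is polynomial, since levels beyond $j_0$ are exponentially expensive and exponentially rare. We do not claim that the polynomial in Proposition 3 is optimal.

## 4 Examples

In fixed dimension, smoothness of the simulator already bounds $\kappa$. The following is proved in Appendix D.

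**Proposition 4.**

*(i) Let $X\subset\mathbb R^d$ be bounded and convex, and let $Y$ be a convex subset of a Euclidean space. Suppose that $F,G,\log g,f,r$ are $C^3$ in $(x,a,y)$, with derivatives of orders one to three bounded uniformly in the noise and in time. Suppose that all products of consecutive Jacobians $D_xF$ along trajectories have norm at most $\lambda\ge1$. Then one may take $L=O(n^2\lambda^2)$ and $\beta=O(1)$, and $\kappa=O((n\lambda)^d)$.*

*(ii) On any state space, suppose that the law of $F(x,a,U_t)$ is at most $\kappa_1$ times a fixed probability measure, for all $x,a$, and that $\int\sup_xg(x,y)\,dy\le\kappa_2$. Then $\kappa\le\kappa_1\kappa_2$ for every $n$.*

As an illustration, consider an active sensing task. The state is $(\chi,z_t)\in[-1,1]^2$. The target $\chi$ is uniformly distributed and never moves. The sensor setting follows $z_1=0$ and $z_{t+1}=\sin a_t$. The feature is $f=\chi$, and the reward is any smooth function, suitably scaled. The density $g$ is smooth and positive on $[-1,1]^2\times[0,1]$, $G$ is its quantile function, and $\partial_\chi^2\log g\le-\alpha<0$. An example is $g\propto e^{(2+z)\chi y}$.

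This model does not mix and has no transition density, and the actions change how much is learned. Proposition 4(i) applies with $\lambda=1$, so only $\Gamma$ remains to be bounded.

The derivative $\partial B_t/\partial a_s$ is the covariance of $\chi$ and $\partial\ell_t/\partial a_s$ under the density proportional to $e^{\ell_t}$. Only one term of $\ell_t$ involves $a_s$, so $\partial\ell_t/\partial a_s$ is $O(1)$-Lipschitz in $\chi$. For a density $e^{-V}$ on an interval with $V''\ge\alpha t$, every $1$-Lipschitz function has variance at most $1/(\alpha t)$ (Brascamp & Lieb, 1976). Hence all entries in row $t$ of $D_a\Psi$ are at most $c_*/t$ in absolute value, with $c_*$ depending only on $g$ and $\Lambda$.

Suppose that $|(\mathrm{Id}-D_a\Psi)v|\le1$, and let $\Sigma_t=\sum_{s\le t}|v_s|$. Then $\Sigma_t\le1+(1+c_*/t)\Sigma_{t-1}$, so $\Sigma_t\le t^{1+c_*}$ and $|v_t|\le1+c_*t^{c_*}$. We may therefore take $\Gamma=1+c_*n^{c_*}$.

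For every policy satisfying (A), Algorithm 2 thus returns an unbiased gradient for this task, with variance and expected cost polynomial in the horizon.

## A Proof of Proposition 1

Until the last step, $\omega$ is fixed and expectations are conditional on it. Put $a^*=a(\theta)$.

### A.1 Deterministic estimates

**Lemma 1.** *For every $\mu$ and $j\le3$, each coordinate of $B^\mu_t$ satisfies $[B^\mu_t]_j\le CL^j$.*

*Proof.* Let $\langle\cdot\rangle$ be the average under the probability proportional to $e^{\ell_t}\mu_t$. Then
$$\partial_i\langle\phi\rangle=\langle\partial_i\phi\rangle+\langle\phi\,\partial_i\ell_t\rangle-\langle\phi\rangle\langle\partial_i\ell_t\rangle .$$
By iteration, a derivative of order $j$ of $\langle f_t\rangle$ is a sum of boundedly many terms. Each is built from averages of products of $f_t$ and derivatives of $f_t$ and $\ell_t$, and uses each index once. Bound each factor by its supremum and sum over the indices. $\square$

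Define
$$\Delta^\mu_t(a)=|B_t^\mu(a)-B_t(a)|+L^{-1}\|DB_t^\mu(a)-DB_t(a)\|.$$
This is at most $C$ by Lemma 1. The next lemma is a causal version of the Newton-Kantorovich argument.

**Lemma 2.** *Let $a^0=a(\theta_0)$, $P=D_a\Psi(\theta_0,a^0)$, $\Gamma_0\ge\|(\mathrm{Id}-P)^{-1}\|$ and $S_0=L\Gamma_0$. Given $\mu$ and $\theta_1$, put $a^1=a^\mu(\theta_1)$, $P'=D_a\Psi^\mu(\theta_1,a^1)$ and $\Delta=|\theta_1-\theta_0|+\max_t\Delta^\mu_t(a^0)$. There is $c_0>0$, depending only on $d_a,d_f,\Lambda$, such that $\Delta\le c_0S_0^{-2}$ implies:*

*(a) $|a^1-a^0|\le C\Gamma_0\Delta$;*

*(b) $\|(\mathrm{Id}-P')^{-1}\|\le2\Gamma_0$, $|\partial a^\mu(\theta_1)|\le C\Gamma_0$ and $|\partial H^\mu(\theta_1)|\le CS_0$;*

*(c) $|H^\mu(\theta_1)-H(\theta_0)|\le CS_0\Delta$ and $|\partial H^\mu(\theta_1)-\partial H(\theta_0)|\le CS_0^3\Delta$.*

*Part (a) also holds when both $\Delta$ and the actions are restricted to times up to any given $t$.*

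*Proof.* Let $v=a^1-a^0$, $z=(\mathrm{Id}-P)v$ and $m_t=\max_{s\le t}|v_s|$, with $m_0=0$. We have $z=\Psi^\mu(\theta_1,a^1)-\Psi(\theta_0,a^0)-Pv$. Taylor's formula at $a^0$ and Lemma 1 give
$$|z_t|\le C'(\Delta+L\Delta m_{t-1}+L^2m_{t-1}^2).$$
Since $(\mathrm{Id}-P)^{-1}$ is lower triangular, $m_t\le\Gamma_0\max_{s\le t}|z_s|$. If $m_{t-1}\le2C'\Gamma_0\Delta$, then for $s\le t$ and small $c_0$,
$$|z_s|\le C'\Delta(1+2C'c_0+4C'^2c_0)\le2C'\Delta .$$
Induction on $t$ proves (a) and its restricted version.

By (a) and Lemma 1, the values of $(B^\mu,R)$ and $\partial_\theta\Psi^\mu$ at $(\theta_1,a^1)$ are within $CS_0\Delta$ of their exact counterparts at $(\theta_0,a^0)$. The Jacobians $D(B^\mu,R)$ and $P'$ are within $CLS_0\Delta$ of theirs.

Thus $\Gamma_0\|P'-P\|\le CS_0^2\Delta\le1/2$. The Neumann series gives $\|(\mathrm{Id}-P')^{-1}\|\le2\Gamma_0$, and the two inverses differ by at most $C\Gamma_0S_0^2\Delta$. The remaining claims follow from
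$$\partial a^\mu=(\mathrm{Id}-P')^{-1}\partial_\theta\Psi^\mu,\qquad\partial H^\mu=D(B^\mu,R)\,\partial a^\mu,$$
because $|\partial_\theta\Psi^\mu|\le C$ and $\|D(B^\mu,R)\|\le CL$. $\square$

### A.2 A martingale that survives the feedback

Let $\tilde{\mathcal F}_t$ and $\mathcal F_t$ be the histories of Algorithm 1 after transition $t$ and after selection $t$. Set $W_0=1$, let $\nu^N_0$ be the unit mass on the empty path, and put
$$\tilde\nu^N_t=\frac1N\sum_iW_{t-1}(\tilde u^i_t)\,\delta_{\tilde u^i_t}.\tag{6}$$
The function $W_t$ is $\tilde{\mathcal F}_t$-measurable, and
$$W_t(\tilde u^i_t)=W_{t-1}(\tilde u^i_t)\,\frac{N^{-1}\sum_jg_t^j}{g^i_t},\qquad \hat Z_t=\tilde\nu_t^N\big(e^{\ell_t(\bar a,\cdot)}\big).\tag{7}$$
It follows that
$$\mathbb E[\tilde\nu^N_t\mid\mathcal F_{t-1}]=\nu^N_{t-1}\otimes\nu,\qquad\mathbb E[\nu^N_t\mid\tilde{\mathcal F}_t]=\tilde\nu^N_t,\qquad\mathbb E[\tilde\nu^N_t]=\mathbb E[\nu_t^N]=\nu^t.\tag{8}$$
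For $\varphi$ on $U^t$, let $\varphi^{(s)}$ be its integral over the last $t-s$ coordinates. Telescoping gives
$$(\nu^N_t-\nu^t)\varphi=\frac1N\sum_{s\le t}\sum_{i\le N}\Big(\big\{W_{s-1}\varphi^{(s)}(\tilde u^i_s)\big\}+\big\{W_s\varphi^{(s)}(u^i_s)\big\}\Big),\tag{9}$$
where braces subtract the conditional mean given $\mathcal F_{s-1}$ and $\tilde{\mathcal F}_s$ respectively. When the particles are revealed one at a time, these terms are martingale differences.

Let $Z_t=\nu^t(e^{\ell_t(a^*,\cdot)})$, $p_t=e^{\ell_t(a^*,\cdot)}/Z_t$ and $p_0=1$. We localize on decreasing good events, in the spirit of Marion et al. (2018). Let $\mathcal A_0$ be the sure event, and
$$\mathcal A_t=\big\{|\bar a_s-a^*_s|\le1/L\text{ for all }s<t,\ \ \tilde\nu_s^N(p_s)\le2\text{ for all }s\le t\big\}\in\tilde{\mathcal F}_t .$$
On $\mathcal A_t$ we have $|\ell_t(\bar a,\cdot)-\ell_t(a^*,\cdot)|\le1$. By (7), $\hat Z_t\le2eZ_t$, and therefore
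$$W_t\le2e^2/p_t\quad\text{on }\mathcal A_t.\tag{10}$$

**Lemma 3.** *For each $t$, let $(\varphi_{t,z})_z$ be a deterministic measurable family with $|\varphi_{t,z}|\le p_t$, and let $m_t$ be a measure of mass at most one on its indices. Put $E_t=\int|(\nu^N_t-\nu^t)\varphi_{t,z}|\,m_t(dz)$. Then*
$$\mathbb E\big[\max_t\mathbf 1_{\mathcal A_t}E_t^2\big]\le\frac{CK_\omega\log(2n)}N,\qquad\mathbb E\big[\max_t\mathbf 1_{\mathcal A_t}E_t^4\big]\le\frac{C_\omega}{N^2},$$
*where $C_\omega<\infty$ does not depend on $N$. The same bounds hold with $\tilde\nu^N_t$ and $\mathcal A_{t-1}$ in place of $\nu_t^N$ and $\mathcal A_t$.*

*Proof.* In (9) for $\varphi_{t,z}$, multiply the transition terms by $\mathbf 1_{\mathcal A_{s-1}}$ and the selection terms by $\mathbf 1_{\mathcal A_s}$. Call the sum $\mathcal M(t,z)$. It coincides with (9) on $\mathcal A_t$.

Let $m$ be the disjoint sum of the $m_t$, which has mass at most $n$, and let $\alpha=2+\log n$. Hölder's inequality gives $\max_t\mathbf 1_{\mathcal A_t}E_t\le\|\mathcal M\|_{L^\alpha(m)}$. This choice of exponent is Nemirovski's device.

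For $\alpha\ge2$, martingale differences $d_i$ with values in $L^\alpha(m)$ satisfy
$$\mathbb E\Big\|\sum_i d_i\Big\|^2\le(\alpha-1)\sum_i\mathbb E\|d_i\|^2$$
(Pinelis, 1994, Section 2). Put $q_s=\max_{t\ge s}p_t^{(s)}$, so that $|\varphi^{(s)}_{t,z}|\le q_s$. Centering costs at most a factor $4$ in the second moment. By (10) and (8),
$$\begin{aligned}\mathbb E\|\mathcal M\|^2&\le\frac{4\alpha n^{2/\alpha}}N\sum_s\mathbb E\big[\mathbf 1_{\mathcal A_{s-1}}\tilde\nu^N_s(W_{s-1}q_s^2)+\mathbf 1_{\mathcal A_s}\nu^N_s(W_sq_s^2)\big]\\&\le\frac{C\log(2n)}N\sum_s\big[\nu^s(q_s^2/p_{s-1})+\nu^s(q_s^2/p_s)\big].\end{aligned}$$

By Bayes' rule, $p_t^{(s)}(u)=p_{s-1}(u)\,\rho_{s,t}(x_s(a^*,u))$, and $\eta_s$ is the image of $p_{s-1}\nu^s$ under $x_s(a^*,\cdot)$. Hence
$$k_s:=\nu^s(q_s^2/p_{s-1})=\eta_s\big(\max_t\rho_{s,t}^2\big)\ge1 .$$
By Jensen's inequality, $q_s^2\le p_s^2+\int q_{s+1}^2\,d\nu$, with $q_{n+1}=0$. So $\nu^s(q_s^2/p_s)\le1+k_{s+1}$, with $k_{n+1}=0$. The sum over $s$ is therefore at most $3K_\omega$.

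For the fourth moment, the $\rho_{s,t}$ are bounded because $g$ is. So are $q_s/p_{s-1}$ and $q_s/p_s$. By (10), $\mathcal M(t,z)$ is a sum of $2t$ averages of $N$ conditionally independent centered variables, bounded uniformly in $N$ and $z$. Its $L^4$ norm is thus $O(N^{-1/2})$, and Minkowski's inequality gives the claim.

For $\tilde\nu_t^N$, omit the last selection from each $\mathcal M(t,z)$. $\square$

### A.3 Uniformity in the parameter

**Lemma 4.** *Let $I'\ni\theta$ be an interval with $|I'|\sup_{I'}|\partial a|\le\lambda/L$. Put $\bar\Delta_t=\sup_{\theta'\in I'}\Delta^{\nu^N}_t(a(\theta'))$. Then $\bar\Delta_t\le C_\lambda E_t$ for some $E_t$ of the form in Lemma 3, where $C_\lambda$ depends only on $\lambda$ and $d_f$.*

*Proof.* Let $\phi$ range over $w=e^{\ell_t}/Z_t$ and the coordinates of $wf_t$. The curve $a(I')$ lies in the ball $|a-a^*|\le\lambda/L$. On this ball, $e^{-\lambda}p_t\le w\le e^\lambda p_t$. By (A), for $j\le2$,
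$$|\partial_{i_1}\cdots\partial_{i_j}\phi|\le c_{i_1\dots i_j}\,p_t,\qquad\text{with }\ \sum_{i_1,\dots,i_j} c_{i_1\dots i_j}\le C_\lambda L^j.\tag{11}$$

Write $\zeta=\nu_t^N-\nu^t$ and
$$\Sigma(a)=\sum_\phi\Big(|\zeta\phi|+L^{-1}\sum_i|\zeta\partial_i\phi|\Big)(a).$$
If $\Sigma(a)\le e^{-\lambda}/2$, then $\nu^N_t(w)\ge e^{-\lambda}/2$, and the quotient rule gives $\Delta_t^{\nu^N}(a)\le C_\lambda\Sigma(a)$. Otherwise the same inequality holds because $\Delta_t^{\nu^N}$ is bounded.

By the fundamental theorem of calculus,
$$\sup_{I'}\Sigma(a(\theta'))\le\Sigma(a^*)+\sup_{I'}|\partial a|\int_{I'}\sum_{\phi,j}\Big(|\zeta\partial_j\phi|+L^{-1}\sum_i|\zeta\partial_i\partial_j\phi|\Big)(a(\theta'))\,d\theta'.$$
Divide each nonzero test function by its constant in (11). The right side becomes an integral of errors on test functions bounded by $p_t$. The integrating measure has mass at most $C_\lambda(1+L|I'|\sup|\partial a|)\le C_\lambda(1+\lambda)$. Normalizing it gives $E_t$. $\square$

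### A.4 Conclusion

**The error bound.** Apply Lemma 2 with $\mu=\nu$, $\theta_0=\theta$ and $\theta_1\in I$. Throughout $I$, the inverse matrix has norm at most $2\Gamma$, and $|\partial a|\le C\Gamma$. For small $c$, Lemma 4 therefore applies to $I$ with $\lambda=1$. For a small constant $c'$, let
$$\mathcal B=\Big\{\max_t\mathbf 1_{\mathcal A_{t-1}}|\tilde\nu^N_t(p_t)-1|>1\Big\}\cup\Big\{\max_t\mathbf 1_{\mathcal A_t}\bar\Delta_t>c'S^{-2}\Big\}.$$
Lemmas 3 and 4 give $\mathbb P(\mathcal B)\le CS^4K_\omega\log(2n)/N$.

Outside $\mathcal B$, every $\mathcal A_t$ holds. Indeed, suppose that $\mathcal A_{t-1}$ holds. Then $\tilde\nu^N_t(p_t)\le2$, and $\bar\Delta_s\le c'S^{-2}$ for $s<t$. Lemma 2(a), restricted to times before $t$, gives $|\bar a_s-a_s^*|\le Cc'\Gamma S^{-2}\le1/L$ for $s<t$. So $\mathcal A_t$ holds.

Outside $\mathcal B$, we may thus apply Lemma 2(c) with $\mu=\nu^N$, $\theta_0=\theta_1\in I$ and $\Gamma_0=2\Gamma$. This yields
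$$\min(S,\|H^N-H\|_I)^2\le S^2\mathbf 1_{\mathcal B}+CS^6\max_t\mathbf 1_{\mathcal A_t}\bar\Delta_t^2 .$$
Taking expectations proves the first inequality in (5).

**Almost sure convergence.** The fourth-moment bounds give $\mathbb P(\mathcal B)=O(N^{-2})$. By Borel-Cantelli, almost surely $\mathcal A_n$ holds for all large $N$. Enlarge the compact interval $I'$ so that it contains $\theta$. On $I'$ we may take $\Gamma_0=(1+CL)^n$, so Lemma 4 applies with some finite $\lambda$. The fourth-moment bound and Borel-Cantelli show that the corresponding $\bar\Delta_t$ tend to zero almost surely. Lemma 2(c) then gives $\|H^N-H\|_{I'}\to0$.

**The mean of $K_\omega$.** Now let $\omega$ be random, and condition on $Y_{1:s-1}$. Define
$$\gamma_{s,t}(x,y_{s:t})=\mathbb E\prod_{j=s}^tg(x_j,y_j),\tag{12}$$
where $x_s=x$ and the chain follows (2) with fresh noise, under the actions that the exact policy assigns to $(Y_{1:s-1},y_{s:t})$.

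The actions used in (12) do not depend on $y_t$. So $\gamma_{s,t}(x,\cdot)$ is a probability density whose marginal is $\gamma_{s,t-1}(x,\cdot)$. The conditional density of $Y_{s:t}$ is $\eta_s(\gamma_{s,t})$, and $\rho_{s,t}=\gamma_{s,t}/\eta_s(\gamma_{s,t})$.

For each $x$, the sequence $(\rho_{s,t}(x))_{t\ge s}$ is therefore a likelihood-ratio martingale. Doob's inequality and integration in $x$ give $\mathbb E[k_s]\le4\kappa$. Summing over $s$ completes the proof. $\square$

## B Proof of Proposition 2

**(i)** The state is $(\iota,\chi,z_t)$. The label $\iota\in\{1,\dots,Q\}$ and the sign $\chi=\pm1$ are independent, uniform and constant in time. Let $z_1=0$, $z_{t+1}=\sin a_t$, $f=(\chi,z)$ and $R=z_n$.

Put $t_0=n-k$. Observations are uniform labels independent of the state, except at time $t_0$, when $g=\frac12\mathbf 1_{y=\iota}+\frac1{2Q}$. The policy is $0$ before $t_0$. From $t_0$ on, it is $\pi_\theta(v_1,v_2)=\theta+v_1+v_2+v_2^2$. Take $\theta=0$.

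Since $\ell_t$ does not depend on $a$, (A) holds with $L=1$. The exact actions vanish. The nonzero entries of $D_a\Psi$ are ones at the positions $(t,t-1)$ for $t_0\le t\le n$, so $S=k+2$. Averaging over the label at time $t_0$ gives $\overline g=1/Q$ and
$$\kappa=\overline{g^2}/\overline g^{\,2}=(Q+3)/4 .$$

Let $m_t$ be the particle mean of $\chi$ after selection $t$. It does not depend on $\theta'$. With $\psi=\sin+\sin^2$, the nominal actions and their derivatives obey, for $t\ge t_0$,
$$\bar a_t=m_t+\psi(\bar a_{t-1}),\qquad\dot a_t=1+\psi'(\bar a_{t-1})\,\dot a_{t-1},\qquad \bar a_{t_0-1}=\dot a_{t_0-1}=0 .$$
Also $\partial J^N_\omega=\cos(\bar a_{n-1})\,\dot a_{n-1}$. Since $\psi'(a)=1+2a+O(a^2)$,
$$\partial J_\omega^N-\partial J_\omega=2\sum_{i=1}^{k-1}i\,(m_{t_0}+\dots+m_{t_0+i-1})+O\big(\max_tm_t^2\big).\tag{13}$$
In this proof, $O(\cdot)$ refers to a fixed model.

The weights are bounded above and below, so all particle averages have $L^4$ error $O(N^{-1/2})$. The remainder in (13) and the truncation at $S$ therefore change the second moment by $o(1/N)$.

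After $t_0$ the selections are uniform, so $(m_t)_{t\ge t_0}$ is a martingale. Conditioning on $\mathcal F_{t_0}$, the linear term of (13) has second moment at least
$$\Big(2\sum_{i<k}i^2\Big)^2\mathbb E[m_{t_0}^2]\ge cS^6\,\mathbb E[m_{t_0}^2].$$

The mean of $m_{t_0}$ given $\tilde{\mathcal F}_{t_0}$ is the ratio of the particle averages of $g\chi$ and $g$. The numerator is a sum of $t_0$ martingale increments, coming from the initial draw and the $t_0-1$ uniform selections. Each has variance $(\overline{g^2}+o(1))/N$. The denominator is at least $1/(2Q)$ and tends to $\overline g$ in $L^4$. Hence
$$\liminf_{N\to\infty} N\,\mathbb E[m_{t_0}^2]\ge t_0\kappa\ge n\kappa/2,$$
which proves (i).

**(ii)** Take uninformative observations and a uniform sign $X_1$, which is also the feature at time $1$. The feature at time $2$ is zero. Let $\pi_\theta(v)=\theta(1+v^2)$ on $\Theta=(-1,1)$, and $R=X_2=U_1\sin a_1$ with $U_1$ uniform on $\{0,1\}$.

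At $\theta=0$ we have $\partial J=1/2$ and $\partial J^N_\omega=U_1(1+m_1^2)$. Here $m_1$ is independent of $U_1$, and $\mathbb E[m_1^2]\ge1/N$. So the bias is at least $1/(2N)$, and the variance of one copy is at least $1/4$. $\square$

## C Proof of Proposition 3

We write $C_n$ for any constant with $\log C_n\le Cn(1+\beta+\log L)$. These constants do not depend on $j$ or $j_0$. Lemma 2(b) gives $|T(\nu)|\le\tau$, so $\Phi(\nu)=T(\nu)$. The function $\sigma$ is $C^2$, with $|\sigma|\le2$, $|\sigma'|\le1$ and $|\sigma''|\le1$. In Steps 1 to 3, $\omega$ is fixed.

**Step 1: fourth moments.** By (B), $e^{-\beta n}\le W_t\le e^{\beta n}$. The masses of every sample therefore lie in this range. By (9),
$$\|(\nu_t^N-\nu^t)\varphi\|_{L^4}\le C_nN^{-1/2}\sup|\varphi| .$$
Independent centered copies $\zeta_i$ satisfy $\mathbb E(\sum_{i\le k}\zeta_i)^4\le3k^2\,\mathbb E\zeta_1^4$. The runs are centered by (8), so a sample $\mu$ of any level $j$ satisfies
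$$\|(\mu_t-\nu^t)\varphi\|_{L^4}\le C_n2^{-j/2}\sup|\varphi|.\tag{14}$$

**Step 2: smoothness in the measure.** First let $T$ be a value or a derivative at $\theta'$, and put $\hat a=a(\theta')$. Fix a path $u^0$ and set
$$w_t(a,u)=e^{\ell_t(a,u)-\ell_t(a,u^0)}\in[e^{-\beta n},e^{\beta n}].$$
Then $B_t^\mu=\mu_t(w_tf_t)/\mu_t(w_t)$. Let $\mathcal D_t$ consist of $w_t$, the coordinates of $w_tf_t$, and their partial derivatives in $a$ of order at most two. By (A), these functions are bounded by $C_n$ and are $C_n$-Lipschitz in $a$.

Let $\mu,\mu'$ have masses in $[e^{-\beta n},e^{\beta n}]$. For $\lambda\in[0,1]$, put $\mu^\lambda=(1-\lambda)\mu+\lambda\mu'$ and $a^\lambda=a^{\mu^\lambda}(\theta')$. Let
$$\delta=\sum_t\sum_{\phi\in\mathcal D_t}\big(|(\mu_t-\nu^t)\phi(\hat a)|+|(\mu'_t-\nu^t)\phi(\hat a)|\big).$$
We claim that
$$|\partial_\lambda^iT(\mu^\lambda)|\le C_n\delta^i,\qquad i=1,2.\tag{15}$$

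All denominators are at least $e^{-2\beta n}$, so $|B_t^{\mu^\lambda}(\hat a)-B_t(\hat a)|\le C_n\delta$. Lemma 1 then gives
$$|a_t^\lambda-\hat a_t|\le C_n\delta+CL\max_{s<t}|a^\lambda_s-\hat a_s| .$$
Hence $|a^\lambda-\hat a|\le C_n\delta$, and $|(\mu'_t-\mu_t)\phi(a^\lambda)|\le C_n\delta$ for every $\phi\in\mathcal D_t$.

The numerator and denominator of $B_t^{\mu^\lambda}(a)$ are affine in $\lambda$. Consider a partial derivative in $(\lambda,a)$ of total order at most three, with $i\ge1$ derivatives in $\lambda$. Each term in its quotient-rule expansion contains exactly $i$ factors of the form $(\mu'_t-\mu_t)\phi$ with $\phi\in\mathcal D_t$. At $a=a^\lambda$, this derivative is therefore at most $(C_n\delta)^i$.

Change variables to $z=\delta'\lambda$, where $\delta'>C_n\delta$ and this $C_n$ is large enough to absorb the number of partial derivatives. Together with Lemma 1, we obtain the following at the point $(z,\theta',a^\lambda)$. For each coordinate of $\Psi^{\mu^\lambda}$, $B^{\mu^\lambda}$ and $R$, the absolute values of all partial derivatives of order $i\le3$ sum to at most $CL^i$.

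Apply the chain rule to $a_t=\Psi_t^{\mu^\lambda}(\theta',a_{1:t-1})$. Suppose that, for $i\le3$, the derivatives of order $i$ of $a_{1:t-1}$ in $(z,\theta')$ are at most $\vartheta^i$, with $\vartheta\ge1$. Then those of $a_t$ are at most $(CL\vartheta)^i$. By induction, the derivatives of order $i$ of $H^{\mu^\lambda}(\theta')$ are at most $(CL)^{i(n+1)}\le C_n$. Returning to $\lambda$ and letting $\delta'\downarrow C_n\delta$ proves (15).

If $T$ is a difference quotient, average the derivative case over $\theta'\in[\theta-h,\theta+h]$. Then (15) holds with $\delta$ replaced by its quadratic mean over that interval. In all cases, the bounds on $\sigma$ transfer (15) from $T$ to $\Phi$.

**Step 3: high levels and unbiasedness.** For $j>j_0$, (14) gives $\|\delta\|_{L^4}\le C_n2^{-j/2}$. Since $|\xi_j|\le\frac18\sup_\lambda|\partial_\lambda^2\Phi(\mu^\lambda)|$,
$$\mathbb E[\xi_j^2\mid\omega]\le C_n4^{-j}\le2^{j_0}4^{-j},\tag{16}$$
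provided that $C_2$ is large enough.

Taking $\mu'=\nu$ in (15) shows that $\mathbb E[\,|\Phi(\mu)-T(\nu)|\mid\omega]\le C_n2^{-j/2}$ for a sample $\mu$ of level $j$. By (16), $\sum_j\mathbb E[\,|\xi_j|\mid\omega]<\infty$. The conditional means of the $\xi_j$ telescope, so
$$\mathbb E[\hat T\mid\omega]=\sum_j\mathbb E[\xi_j\mid\omega]=T(\nu).$$
Since $|\partial J_\omega|\le\tau$ on $I$, dominated convergence gives $\mathbb E[\partial J_\omega(\theta)]=\partial J(\theta)$.

**Step 4: variance and cost.** For a single run,
$$|\Phi(\nu^N)-T(\nu)|\le\min(3\tau,\|H^N-H\|_I).$$
Proposition 1 and $|\xi_0|\le2\tau$ therefore give $\mathbb E[\xi_j^2]\le V2^{-j}$ for $j\le j_0$, where $V=CS^6n\kappa\log(2n)$. The normalizing sum of the $P_j$ lies in $[1,2]$. With (16),
$$\mathbb E[\hat T^2]=\sum_j\frac{\mathbb E[\xi_j^2]}{P_j}\le2(j_0+1)V+2\sum_{i\ge1}2^{-i/2}\le Cj_0V .$$

Level $j$ uses at most $\frac32\,2^j$ particles. Each evaluation of $\Phi$ replays their genealogies a bounded number of times, so the level costs at most $Cn2^j$. Finally,
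$$\sum_jP_j2^j\le j_0+1+\sum_{i\ge1}2^{-i/2},$$
which gives the bound on the expected cost. $\square$

## D Proof of Proposition 4

With $\gamma=\gamma_{s,n}$ from (12),
$$\mathbb E\big[\eta_s(\rho_{s,n}^2)\mid Y_{1:s-1}\big]=\int\frac{\eta_s(\gamma^2)}{\eta_s(\gamma)}\,dy_{s:n}\le\int\sup_x\gamma(x,y_{s:n})\,dy_{s:n}.\tag{17}$$
The last integral is the one used in universal coding by Shtarkov (1987).

**(i)** For fixed $y_{s:n}$ the actions are fixed, and every later state is a $\lambda$-Lipschitz function of $x$. So $\log\gamma$ is $O(n\lambda)$-Lipschitz in $x$. There is thus a net of $O((n\lambda)^d)$ points $x^i$, independent of $y$, such that $\sup_x\gamma\le e\sum_i\gamma(x^i,\cdot)$. Each $\gamma(x^i,\cdot)$ integrates to one, so (17) bounds $\kappa$. Since $X$ is bounded and $\log g$ is Lipschitz in $x$, $\beta=O(1)$.

Each partial derivative of $x_t$ in $a$ solves a linear recursion with coefficient $D_xF$. Its source term is a polynomial in derivatives of lower order. The derivatives of orders one, two and three are therefore $O(\lambda)$, $O(n\lambda^3)$ and $O(n^2\lambda^5)$. Summing over the indices, and over the at most $n$ terms of $\ell_t$ or $R$, gives
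$$[\phi]_1=O(n^2\lambda),\qquad[\phi]_2=O(n^4\lambda^3),\qquad[\phi]_3=O(n^6\lambda^5).$$
Hence $L=O(n^2\lambda^2)$ is admissible.

**(ii)** Let $m$ be the dominating probability, and set $\gamma_{n+1,n}=1$. Then
$$\gamma_{s,n}(x,y_{s:n})\le\kappa_1\sup_{x'}g(x',y_s)\int\gamma_{s+1,n}(x',y_{s+1:n})\,m(dx').$$
Insert this in (17), and integrate first over $y_{s+1:n}$ and then over $y_s$. $\square$
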